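\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\title{Short proofs for Boolean entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we give short proofs of the three main theorems with which Pan introduced the Boolean entropy $\Gamma(\mu)=\int\log|x|\,d\mu(x)$. Two of them are large deviation principles, for the Symmetric Block model and the Conditioned GUE model, in the regime where the number of nonzero eigenvalues tends to infinity but is negligible compared with the dimension. We deduce both from two elementary bounds on an integral of the squared Vandermonde determinant, without exponential tightness or a weak large deviation principle. The third identifies the maximizers of $\Gamma$ at unit second moment and states that $\Gamma$, if initially finite, does not decrease along normalized sums of Boolean independent, identically distributed variables. We read this monotonicity off a formula in which the number of summands appears only as the coefficient of a sum of squares.
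\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\subsection{Background}
\noindent\textbf{Boolean independence.} Let $\mathcal A$ be a unital $C^*$-algebra with a state $\varphi$, and let $\cM(\R)$ be the set of probability measures on $\R$. The law of a self-adjoint $a\in\mathcal A$ is the compactly supported $\mu\in\cM(\R)$ with moments $m_k(\mu)=\varphi(a^k)$. Self-adjoint elements $a_1,a_2,\ldots$ are \emph{Boolean independent} if
\begin{equation}\label{eq:boolean}
\varphi(a_{i_1}^{k_1}\cdots a_{i_r}^{k_r})=\varphi(a_{i_1}^{k_1})\cdots\varphi(a_{i_r}^{k_r})
\end{equation}
whenever all $k_j\ge1$ and consecutive indices $i_j$ are different. When they have a common law $\mu$, we write $\mu_n$ for the law of $(a_1+\cdots+a_n)/\sqrt n$. Speicher and Woroudi \cite{SW} extended this operation to all $\mu\in\cM(\R)$; their description is recalled in \eqref{eq:SW}. The limit in their central limit theorem is the Rademacher law $\mathrm b=\frac12(\delta_{-1}+\delta_1)$.

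\medskip
\noindent\textbf{Classical and free entropy.} Shannon's entropy enters the rate function in Sanov's theorem. Voiculescu's free entropy \cite{V} enters the rate function for the spectrum of a Gaussian matrix, found by Ben Arous and Guionnet \cite{BG}. Each is monotone along the corresponding central limit theorem, by \cite{ABBN} and \cite{Sh} respectively.

\medskip
\noindent\textbf{Boolean entropy.} Pan \cite{Pan} proved the analogues of these facts for
\[
\Gamma(\mu)=\int\log|x|\,d\mu(x).
\]
Two further approaches to the monotonicity have appeared since. For bounded symmetric variables it follows from inequalities for a Boolean Fisher information, see C\'ebron and Pan \cite{CP} and Pan \cite[Section 3]{Pan2}. For centered laws of variance one it follows from a differential identity that Pan \cite[Section 4.1]{Pan2} used to prove that $\Gamma(\mu_n)\to\Gamma(\mathrm b)$ when $\Gamma(\mu)>-\infty$. Our purpose is to reach the main theorems of \cite{Pan} with fewer tools.

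\subsection{Models}
We need only the joint densities of the two models, and refer to \cite[Section 1.2]{Pan} for their relation with Boolean independence. Put $\Delta(x)=\prod_{i<j}(x_j-x_i)$.

\medskip
\noindent\textbf{Symmetric Block model.} This model, due to Lenczewski \cite{L}, is a Hermitian matrix whose only nonzero blocks are a thin Gaussian rectangle and its adjoint. Its nonzero eigenvalues are $\pm s_1,\ldots,\pm s_p$. As in \cite{Pan}, we take $(s_1,\ldots,s_p)\in(0,\infty)^p$ with density proportional to
\begin{equation}\label{eq:block}
\Delta(s_1^2,\ldots,s_p^2)^2\prod_{i=1}^p s_i^{2(n-p)+1}e^{-ns_i^2},
\end{equation}
and we set $\hat\mu_p=\frac1{2p}\sum_{i=1}^p(\delta_{s_i}+\delta_{-s_i})$. This measure lies in the set $\cM^{\mathrm{sym}}(\R)$ of symmetric laws.

\medskip
\noindent\textbf{Conditioned GUE model.} This model is built in \cite{Pan} on the Vortex model of C\'ebron and Gilliers \cite{CG}. All but $M$ eigenvalues of a GUE matrix of size $N$ are pinned at zero. The others have density on $\R^M$ proportional to
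\begin{equation}\label{eq:gue}
\Delta(\lambda)^2\prod_{i=1}^M\lambda_i^{2(N-M)}e^{-N\lambda_i^2/2},
\end{equation}
and we set $L_M=\frac1M\sum_{i=1}^M\delta_{\lambda_i}$.

\subsection{Main results}
Spaces of probability measures carry the weak topology. We metrize it by $d_{BL}(\mu,\nu)=\sup|\int f\,d\mu-\int f\,d\nu|$, where $f$ runs over the $1$-Lipschitz functions with $|f|\le1$.

\begin{definition}
Random elements $\xi_N$ of a Polish space obey a \emph{large deviation principle} (LDP) with speed $v_N\to\infty$ and good rate function $J$ if $J$ takes values in $[0,\infty]$, the sets $\{J\le r\}$ are compact for $r<\infty$, and
\[
\liminf_{N\to\infty}\frac{\log\mathbb P(\xi_N\in O)}{v_N}\ge-\inf_OJ,\qquad
\limsup_{N\to\infty}\frac{\log\mathbb P(\xi_N\in F)}{v_N}\le-\inf_FJ
\]
for all open $O$ and closed $F$.
\end{definition}

The next three statements are Theorems 1.2--1.4 of \cite{Pan}.

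\begin{theorem}\label{thm:block}
Suppose that $p=p_n\to\infty$ and $p/n\to0$. For the density \eqref{eq:block}, the measures $\hat\mu_p$ obey an LDP on $\cM^{\mathrm{sym}}(\R)$ with speed $pn$ and good rate function
\[
I^{\mathrm{sym}}(\mu)=\int(x^2-\log x^2)\,d\mu(x)-1.
\]
The only minimizer is $\mathrm b$.
\end{theorem}

\begin{theorem}\label{thm:gue}
Suppose that $M=M_N\to\infty$ and $M/N\to0$. For the density \eqref{eq:gue}, the measures $L_M$ obey an LDP on $\cM(\R)$ with speed $NM$ and good rate function
\[
I(\mu)=\int\Big(\frac{x^2}2-\log x^2\Big)d\mu(x)-(1-\log2).
\]
The minimizers are the measures $\theta\delta_{-\sqrt2}+(1-\theta)\delta_{\sqrt2}$, $\theta\in[0,1]$.
\end{theorem}

The additive constant in $I$ is printed as $\frac12$ in \cite[Theorem 1.3]{Pan}. It has to be the minimum $1-\log2$ of the integrand, which is also the normalization used in \cite[Section 3.1]{Pan}.

The proof of Theorem \ref{thm:block} in \cite{Pan} adapts the scheme of \cite{BG}. It consists of exponential tightness, an upper bound on small balls with truncated kernels, and a lower bound around the ordered quantiles of an atomless approximation. The proof of Theorem \ref{thm:gue} is sketched there along the same lines. We instead move the Vandermonde factor into a weight whose total mass is at most $e^{CM^2}$. What remains of the density is an exact exponential of the rate function, so the upper bound holds at once for every Borel set. For the lower bound we apply Jensen's inequality on one cube, whose sides may overlap, so that atoms and ordering play no role. Both cubes and Jensen's inequality are familiar in this context; see \cite{BG,Pan} for the former and \cite{DLR,GZ,Pan,Se} for the latter. We use no large deviation theorem from these works.

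\begin{theorem}\label{thm:mono}
Let $\mu\in\cM(\R)$.
\begin{enumerate}[leftmargin=20pt,label=(\alph*)]
\item If $m_2(\mu)=1$, then $\Gamma(\mu)\le0$, with equality exactly when $\mu=\theta\delta_{-1}+(1-\theta)\delta_1$ for some $\theta\in[0,1]$.
\item If $\int\log^-|x|\,d\mu(x)<\infty$, then $\Gamma(\mu_n)$ is well defined in $(-\infty,\infty]$ and non-decreasing in $n$. In particular, this holds for the normalized sums of Boolean independent variables with common law $\mu$ and $\Gamma(\mu)>-\infty$.
\end{enumerate}
\end{theorem}

Part (b) is proved in \cite{Pan} for laws with a finite second moment, an assumption we do not need. Our proof rests on the following identity, valid for compactly supported $\mu$ and $t>0$, with $f$ real-valued:
\begin{equation}\label{eq:key}
\int\frac{d\mu_n(x)}{t+x^2}
=\max_{f\in L^2(\mu)}\Big\{\int\big(2f-(t+x^2)f^2\big)d\mu-(n-1)\Big[t\operatorname{Var}_\mu(f)+\Big(\int xf\,d\mu\Big)^2\Big]\Big\}.
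\end{equation}
The right-hand side is visibly non-increasing in $n$, and an integration in $t$ produces the logarithm.

The closest earlier argument, and the shortest one we know, is in \cite{Pan2}. For centered laws of variance one, the monotonicity of the left-hand side of \eqref{eq:key} follows from equation (4.2) there, and the integration in $t$ is Lemma 2.3 there. That argument linearizes Boolean convolution by an analytic transform, embeds $(\mu_n)$ in a continuous semigroup of probability measures, and differentiates their Cauchy transforms. Identity \eqref{eq:key} replaces these three steps and comes directly from the definition \eqref{eq:boolean}. We use a transform only to pass to laws with unbounded support, for which it is the definition of $\mu_n$.

\medskip
\noindent\textbf{Organization of the paper.} Section 2 proves one LDP covering both models and derives Theorem \ref{thm:block}. Theorem \ref{thm:gue} follows in Section 3.1. Section 3.2, which the three theorems do not depend on, applies the same two bounds to the finer LDP of \cite[Theorem 3.2]{Pan}. Section 4 contains the proof of Theorem \ref{thm:mono} and can be read on its own.

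\section{LDP for the Symmetric Block model}
\subsection{An LDP common to both models}
Fix two continuous functions $g:\R\to[0,\infty]$ and $V:\R\to\R$ such that
\begin{equation}\label{eq:hyp}
\min g=0,\qquad \lim_{|x|\to\infty}g(x)=\infty,\qquad \lim_{|x|\to\infty}\frac{V(x)}{\log|x|}=\infty.
\end{equation}
Note that $g$ may take the value $\infty$. For $x\in\R^M$, write $L(x)=\frac1M\sum_i\delta_{x_i}$.

\begin{proposition}\label{prop:ldp}
Let $M\to\infty$ and $\kappa/M\to\infty$ along a sequence, and let $x\in\R^M$ have density proportional to
\begin{equation}\label{eq:general}
\Delta(x)^2\prod_{i=1}^Me^{-MV(x_i)-\kappa g(x_i)}.
\end{equation}
Then $L(x)$ obeys an LDP on $\cM(\R)$ with speed $\kappa M$ and good rate function $J(\mu)=\int g\,d\mu$.
\end{proposition}

\begin{proof}
For a Borel set $A\subset\cM(\R)$ we have $\mathbb P(L(x)\in A)=Z(A)/Z(\cM(\R))$, where
\[
Z(A)=\int_{\{L(x)\in A\}}e^{-\kappa MJ(L(x))}\,w(x)\,dx,\qquad w(x)=\Delta(x)^2\prod_{i=1}^Me^{-MV(x_i)}.
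\]

\medskip
\noindent\textbf{Step 1: Upper bound.} Since $(a-b)^2\le(1+a^2)(1+b^2)$, we have $w(x)\le\prod_iu(x_i)^M$, where $u(a)=(1+a^2)e^{-V(a)}$ is bounded and integrable. Hence $\int w\le(\|u\|_\infty^{M-1}\|u\|_1)^M\le e^{CM^2}$ for a constant $C$. Therefore, for every Borel set $A$,
\begin{equation}\label{eq:upper}
\log Z(A)\le-\kappa M\inf_AJ+CM^2.
\end{equation}

\medskip
\noindent\textbf{Step 2: Lower bound.} Let $O$ be open, $\mu\in O$ with $J(\mu)<\infty$, and $\varepsilon>0$. Conditioning $\mu$ on the compact set $S=\{g\le r\}$ does not increase $J$, and keeps $\mu$ in $O$ when $r$ is large. So we may assume $\mu(S)=1$. By the law of large numbers for a sample from $\mu$, there are $c_1,c_2,\ldots\in S$ with
\[
\frac1M\sum_{i=1}^M\delta_{c_i}\to\mu,\qquad\frac1M\sum_{i=1}^Mg(c_i)\to J(\mu).
\]
Consider the cube $Q=\prod_{i=1}^M[c_i,c_i+\delta]$. Moving each point by at most $\delta$ moves an empirical measure by at most $\delta$ in $d_{BL}$, and $g$ is uniformly continuous near $S$. We can thus fix $\delta\in(0,1)$ so that, for all large $M$,
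\[
L(x)\in O\quad\text{and}\quad J(L(x))\le J(\mu)+\varepsilon\qquad\text{for all }x\in Q.
\]
For any real $a$ and $c$, a change of scale gives
\begin{equation}\label{eq:logavg}
\frac1\delta\int_c^{c+\delta}\log|y-a|\,dy\ge\log\delta+\int_{-1}^1\log|y|\,dy=\log\delta-2.
\end{equation}
Now $\log w=\sum_{i\ne j}\log|x_i-x_j|-M\sum_iV(x_i)$. With $v$ the maximum of $V$ on $S+[0,1]$, Jensen's inequality on $Q$ yields
\[
\log\int_Qw\ge M\log\delta+M(M-1)(\log\delta-2)-M^2v\ge-C'M^2,
\]
where $C'$ does not depend on $M$. Hence, for all large $M$,
\begin{equation}\label{eq:lower}
\log Z(O)\ge-\kappa M(J(\mu)+\varepsilon)-C'M^2.
\end{equation}

\medskip
\noindent\textbf{Step 3: Conclusion.} We have $M^2=o(\kappa M)$ and $\inf J=0$. So \eqref{eq:upper} and \eqref{eq:lower}, applied to the whole space, give $\log Z(\cM(\R))=o(\kappa M)$. Applied to closed and open sets, they then give the two bounds of the LDP. Finally, $\{J\le r\}$ is closed because $J(\mu)=\sup_k\int(g\wedge k)\,d\mu$, and it is tight by Markov's inequality. It is therefore compact.
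\end{proof}

\subsection{Proving Theorem \ref{thm:block}}
Under \eqref{eq:block}, the Wishart eigenvalues $x_i=s_i^2$ have density proportional to $\Delta(x)^2\prod_ix_i^{n-p}e^{-nx_i}$ on $(0,\infty)^p$. Up to a constant factor, this is \eqref{eq:general} with
\[
M=p,\qquad\kappa=n-p,\qquad V(x)=|x|,\qquad
g(x)=\begin{cases}x-\log x-1,&x>0,\\ \infty,&x\le0.\end{cases}
\]
Since $\kappa M\sim pn$, the measures $L(x)$ obey an LDP with speed $pn$ and good rate function $J$.

We have $\hat\mu_p=\Phi(L(x))$ for the continuous map
\[
\Phi:\cM(\R)\to\cM^{\mathrm{sym}}(\R),\qquad\Phi(\nu)=\int\tfrac12\big(\delta_{\sqrt{|x|}}+\delta_{-\sqrt{|x|}}\big)\,d\nu(x).
\]
Taking preimages of open and closed sets transfers the LDP to $\hat\mu_p$, with good rate function $\mu\mapsto\inf_{\Phi^{-1}(\mu)}J$ (the contraction principle \cite[Theorem 4.2.1]{DZ}). A symmetric $\mu$ has exactly one preimage carried by $[0,\infty)$, namely its image under $x\mapsto x^2$, and $J=\infty$ at the others. The rate function is thus $\int g(x^2)\,d\mu=I^{\mathrm{sym}}(\mu)$. It vanishes exactly when $\mu$ is carried by $\{-1,1\}$, which by symmetry means $\mu=\mathrm b$.\qed

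\begin{remark}
The density \eqref{eq:block} is that of a $p\times n$ Gaussian block. For a $p\times(n-p)$ block the exponent of $x_i$ is $n-2p$, and the same conclusion follows with $\kappa=n-2p$ and $V(x)=2|x|$.
\end{remark}

\section{LDP for the Conditioned GUE model}
\subsection{Proving Theorem \ref{thm:gue}}
Up to a constant factor, \eqref{eq:gue} is \eqref{eq:general} with
\begin{equation}\label{eq:g}
\kappa=N-M,\qquad V(x)=\frac{x^2}2,\qquad g(x)=\frac{x^2}2-\log x^2-(1-\log2).
\end{equation}
Here $g\ge0$, with equality only at $\pm\sqrt2$, and $\kappa M\sim NM$. Proposition \ref{prop:ldp} gives the LDP with $J=I$, and $I(\mu)=0$ exactly when $\mu$ is carried by $\{\pm\sqrt2\}$.\qed

\begin{remark}
One may replace $\lambda_i^2/2$ in \eqref{eq:gue} by $V(\lambda_i)$ for any continuous $V$ as in \eqref{eq:hyp}. The proposition then applies with $g$ equal to $V(x)-\log x^2$ minus its minimum.
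\end{remark}

\subsection{The LDP for the rescaled eigenvalues}
Theorem \ref{thm:gue} does not say how the eigenvalues are shared between $\pm\sqrt2$. Pan settles this with a second LDP, which we now recover.

Keep the regime of Theorem \ref{thm:gue}. Let $\Theta\in(0,1)$ solve $M\log\Theta^{-2}=N\Theta^2$, and put $\ell=\log\Theta^{-2}$. Then $\ell e^\ell=N/M$, so $\ell\to\infty$ and $\Theta\to0$. Write
\[
\lambda_i=\sigma_i(\sqrt2+\Theta y_i),\qquad\sigma_i=\operatorname{sign}\lambda_i,\qquad\nu_M=\frac1M\sum_{i=1}^M\delta_{(y_i,\sigma_i)}.
\]
The restrictions of $\nu_M$ to the two lines of $E=\R\times\{1,-1\}$ form the pair $(\mu_{\alpha,M},\mu_{\beta,M})$ of \cite{Pan}. In this notation, \cite[Theorem 3.2]{Pan} reads as follows.

\begin{theorem}\label{thm:fine}
Under the assumptions of Theorem \ref{thm:gue}, the measures $\nu_M$ obey an LDP on $\cM(E)$ with speed $\ell M^2$ and good rate function
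\[
H(\nu)=\int y^2\,d\nu+\frac14\Big(\int\sigma\,d\nu\Big)^2.
\]
\end{theorem}

\begin{proof}
Set $d_{ij}=|y_i-y_j|$ if $\sigma_i=\sigma_j$, and $d_{ij}=|2\sqrt2+\Theta(y_i+y_j)|$ otherwise. Then $|\lambda_i-\lambda_j|$ equals $\Theta d_{ij}$ in the first case and $d_{ij}$ in the second. The first case occurs for $\frac12(\sum_i\sigma_i)^2+\frac12M^2-M$ ordered pairs $i\ne j$. So the density of $(y,\sigma)$ is proportional to $e^{-\ell M^2H_N(\nu_M)}\tilde w(y,\sigma)$, where
\[
\tilde w=\prod_{i\ne j}d_{ij}\prod_ie^{-My_i^2},\qquad H_N(\nu)=\int g_N(y)\,d\nu+\frac14\Big(\int\sigma\,d\nu\Big)^2.
\]
Here $g_N(y)=\infty$ if $\sqrt2+\Theta y\le0$, and otherwise, with $g$ from \eqref{eq:g},
\[
g_N(y)=\Big(1-\frac MN\Big)\frac{g(\sqrt2+\Theta y)}{\Theta^2}+\frac{(\sqrt2+\Theta y)^2-2y^2}{2\ell}.
\]
We have $g(\sqrt2)=g'(\sqrt2)=0$, $g''(\sqrt2)=2$, and $g''\ge1$ on $(0,\infty)$. Hence $g_N(y)\to y^2$ locally uniformly, and $g_N(y)\ge y^2/4$ everywhere for large $N$. Let $\tilde Z(A)$ be the integral of the unnormalized density over $\{\nu_M\in A\}$.

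\medskip
\noindent\textbf{Upper bound.} From $d_{ij}\le3(1+|y_i|)(1+|y_j|)$ we get $\sum_\sigma\int\tilde w\,dy\le e^{CM^2}$, as in Step 1. Thus $\log\tilde Z(F)\le-\ell M^2\inf_FH_N+CM^2$. For closed $F$ we claim that $\liminf_N\inf_FH_N\ge\inf_FH$. Suppose $\rho_N\in F$ and $H_N(\rho_N)\to h<\infty$ along a subsequence. As $g_N\ge y^2/4$, the $\rho_N$ are tight, and a further subsequence converges to some $\rho\in F$. For continuous, compactly supported $\chi:\R\to[0,1]$,
\[
\int g_N\,d\rho_N\ge\int\chi g_N\,d\rho_N\longrightarrow\int\chi(y)y^2\,d\rho.
\]
Letting $\chi\uparrow1$ gives $h\ge H(\rho)$, which proves the claim.

\medskip
\noindent\textbf{Lower bound.} Let $O$ be open, $\nu\in O$ with $H(\nu)<\infty$, and $\varepsilon>0$. Conditioning on $\{|y|\le r\}$ approximates both $\nu$ and $H(\nu)$, so we may assume that $\nu$ has compact support. Choose points $(c_i,\sigma_i)$ in this support whose empirical measures tend to $\nu$. Keep these signs and let $y$ range over $Q=\prod_i[c_i,c_i+\delta]$. For a small fixed $\delta$ and all large $N$, throughout $Q$ we have $\nu_M\in O$, $H_N(\nu_M)\le H(\nu)+\varepsilon$, and $d_{ij}\ge1$ when $\sigma_i\ne\sigma_j$. Jensen's inequality and \eqref{eq:logavg} give $\int_Q\tilde w\,dy\ge e^{-C'M^2}$, whence
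\[
\log\tilde Z(O)\ge-\ell M^2(H(\nu)+\varepsilon)-C'M^2.
\]

Since $\ell\to\infty$ and $\inf H=0$, we conclude as in Step 3.
\end{proof}

\begin{corollary}
Under the same assumptions, $L_M\to\frac12(\delta_{-\sqrt2}+\delta_{\sqrt2})$ almost surely.
\end{corollary}

\begin{proof}
The only zero of $H$ is $\frac12(\delta_{(0,1)}+\delta_{(0,-1)})$. Moreover, $\log N\le2\ell+\log M=o(\ell M^2)$. By Theorem \ref{thm:fine} and the Borel--Cantelli lemma, $\nu_M$ converges almost surely to that zero. Finally, $L_M$ is the image of $\nu_M$ under $(y,\sigma)\mapsto\sigma(\sqrt2+\Theta y)$.
\end{proof}

\section{A Proof of Theorem \ref{thm:mono}}
Part (a) follows by integrating the inequality $2\log|x|\le x^2-1$, which is strict unless $x=\pm1$.

For part (b), put $h_n(t)=\int(t+x^2)^{-1}d\mu_n(x)$. We realize all the $\mu_n$ on the single space $L^2(\mu)$. In the basis of orthonormal polynomials, this realization is the known description of Boolean powers by a rescaling of the first Jacobi parameters, see Bo\.zejko and Wysocza\'nski \cite{BW}. We derive it from \eqref{eq:boolean}.

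\begin{proposition}\label{prop:key}
Identity \eqref{eq:key} holds for every compactly supported $\mu\in\cM(\R)$, every integer $n\ge1$ and every $t>0$.
\end{proposition}

\begin{proof}
On the real space $L^2(\mu)$, let $X$ be multiplication by $x$, let $P$ be the orthogonal projection onto the constant function $\one$, and let $R=\Id+(n-1)P$. Note that $R^{1/2}\one=\sqrt n\,\one$.

Let $a_1,\ldots,a_n$ be Boolean independent with law $\mu$. If the maximal runs of equal letters in a word $i_1\cdots i_k$ have lengths $k_1,\ldots,k_r$, then \eqref{eq:boolean} says that
\[
\varphi(a_{i_1}\cdots a_{i_k})=m_{k_1}(\mu)\cdots m_{k_r}(\mu)=\langle X^{k_1}PX^{k_2}P\cdots PX^{k_r}\one,\one\rangle.
\]
Sum over all words. There are $n$ choices for the first letter. Each later letter either repeats the previous one, which inserts $\Id$, or is one of the $n-1$ others, which inserts $P$. Hence
\[
\varphi\big((a_1+\cdots+a_n)^k\big)=n\langle X(RX)^{k-1}\one,\one\rangle=\langle(R^{1/2}XR^{1/2})^k\one,\one\rangle.
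\]
So $\mu_n$ is the spectral measure at $\one$ of the bounded self-adjoint operator $Y=n^{-1/2}R^{1/2}XR^{1/2}$.

Now $t+Y^2=n^{-1}R^{1/2}T_nR^{1/2}$, where, since $nR^{-1}=\Id+(n-1)(\Id-P)$,
\begin{equation}\label{eq:T}
T_n=tnR^{-1}+XRX=t+X^2+(n-1)\big[t(\Id-P)+XPX\big].
\end{equation}
As $R^{-1/2}\one=\one/\sqrt n$ and $T_n\ge t$, we obtain
\[
h_n(t)=\langle(t+Y^2)^{-1}\one,\one\rangle=\langle T_n^{-1}\one,\one\rangle=\max_f\big\{2\langle f,\one\rangle-\langle T_nf,f\rangle\big\}.
\]
The last equality comes from completing the square, and the maximizer is $f=T_n^{-1}\one$. By \eqref{eq:T}, this is \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}(b)]
For compactly supported $\mu$, identity \eqref{eq:key} gives
\begin{equation}\label{eq:hmono}
h_{n+1}(t)\le h_n(t),\qquad t>0.
\end{equation}
In the formula $\log x^2=\int_0^\infty\big(\frac1{1+t}-\frac1{x^2+t}\big)dt$, the integrand has the sign of $|x|-1$. Tonelli's theorem, applied separately on $\{|x|>1\}$ and $\{|x|\le1\}$, shows that
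\begin{equation}\label{eq:log}
2\Gamma(\mu_n)=\int_0^\infty\Big(\frac1{1+t}-h_n(t)\Big)dt
\end{equation}
as soon as one of $\log^+|x|$ and $\log^-|x|$ is $\mu_n$-integrable. Together, \eqref{eq:hmono} and \eqref{eq:log} prove (b) for bounded variables.

For a general law, write $G_\mu(z)=\int(z-x)^{-1}d\mu(x)$ and $K_\mu(z)=z-1/G_\mu(z)$ for $\Im z>0$. By \cite{SW}, $K$ is additive for sums of Boolean independent variables, and this additivity defines the Boolean convolution of arbitrary probability measures. Thus $\mu_n$ is the probability measure with
\begin{equation}\label{eq:SW}
G_{\mu_n}(z)=\frac1{z-\sqrt n\,K_\mu(\sqrt n\,z)}.
\end{equation}
It follows that $h_n(t)=-t^{-1/2}\Im G_{\mu_n}(i\sqrt t)$ is a weakly continuous function of $\mu$. Compactly supported laws are dense, so \eqref{eq:hmono} holds for every $\mu$. If $\log^-|x|$ is $\mu$-integrable, then
\[
\int\log(1+x^{-2})\,d\mu_n=\int_0^1h_n(t)\,dt\le\int_0^1h_1(t)\,dt=\int\log(1+x^{-2})\,d\mu<\infty.
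\]
Hence $\log^-|x|$ is $\mu_n$-integrable for all $n$, and \eqref{eq:log} again gives the result.
\end{proof}

Identity \eqref{eq:key} also yields concavity, and it recovers the case of equality found for centered laws in \cite[Proposition 4.1]{Pan}.

\begin{corollary}
Let $\mu$ have compact support and $\Gamma(\mu)>-\infty$. Then the sequence $\Gamma(\mu_n)$ is concave. It is constant if $\mu=\frac12(\delta_{-c}+\delta_c)$ for some $c>0$, and strictly increasing otherwise.
\end{corollary}

\begin{proof}
All $\Gamma(\mu_n)$ are finite. By \eqref{eq:key}, $h_n(t)$ is a maximum of affine functions of $n$, hence convex in $n$. Concavity follows from \eqref{eq:log}.

Let $B=t(\Id-P)+XPX$. If $\Gamma(\mu_{n+1})=\Gamma(\mu_n)$, then $h_{n+1}(t)=h_n(t)$ for some $t>0$. Testing \eqref{eq:key} with $f=T_{n+1}^{-1}\one$ gives $h_n(t)\ge h_{n+1}(t)+\langle Bf,f\rangle$, so $\langle Bf,f\rangle=0$. Therefore $f$ is a nonzero constant, $\mu$ is centered, and $\one=T_{n+1}f=(t+x^2)f$. Thus $x^2$ is $\mu$-almost surely constant, and $\mu$ has the stated form. Conversely, for such a $\mu$ we have $T_n\one=(t+c^2)\one$, so $h_n$ does not depend on $n$.
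\end{proof}

\end{document}
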